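\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Om{\Omega}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\cL{\mathcal{L}}
\def\cI{\mathcal{I}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\DD{{\rm D}}
\def\NN{{\rm N}}
\def\ou{\overline{u}}
\def\dx{\,{\rm d}x}
\def\veps{\varepsilon}
\DeclareMathOperator{\diver}{div}

\begin{document}

\title[Convergence and stagnation of gap-driven adaptivity]{Convergence and stagnation of adaptive methods driven by primal-dual gap estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

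\begin{abstract}
The local contributions to the primal-dual gap are natural refinement indicators for convex minimization problems. We determine when the adaptive method driven by these indicators alone converges. We consider scalar problems, continuous piecewise affine functions, Brezzi-Douglas-Marini fields, bisection, and D\"orfler marking with minimal cardinality. Let $\phi$ be a convex integrand with growth $\sigma\in(1,\infty)$. The gap tends to zero for all domains, initial triangulations, and convex lower-order terms adapted to the initial triangulation if and only if $\phi$ is differentiable at every point of every line segment on which it is affine. If this condition fails, there is a problem for which the method refines forever and stays at a fixed distance from all minimizers. The condition can be dropped if the lower-order term is strictly convex, or if one computable term is added to the indicators. For the total variation we prove convergence for the Rudin-Osher-Fatemi model with natural boundary conditions and any datum in $L^2$. We also show that the method can fail for $L^1$-TV denoising and for inpainting, even on arbitrarily fine initial triangulations.
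\end{abstract}

\maketitle

\section{Introduction}

Models of nonlinear diffusion, viscoplastic flow, optimal design, and image restoration lead to convex problems of the form
\[
E(v)=\int_\Om \phi(\nabla v)+\psi(x,v)\dx \quad\longrightarrow\quad \text{Min.!}
\]
If $D$ is the dual functional, then for an admissible function $v$ and an admissible vector field $q$ the primal-dual gap $\eta^2(v,q)=E(v)-D(q)$ is given by
\begin{equation}\label{eq:gap}
\begin{split}
\eta^2(v,q)={}&\int_\Om \phi(\nabla v)+\phi^*(q)-q\cdot\nabla v\dx\\
&+\int_\Om\psi(x,v)+\psi^*(x,\diver q)-v\diver q\dx .
\end{split}
\end{equation}
It bounds the energy error with constant one, it needs no derivatives of $\phi$ or $\psi$, and both integrands are nonnegative, cf.~\cite{Rep00}. This suggests one adaptive method for all such problems: solve the primal and the dual problem in conforming finite element spaces, refine where the integrands in~\eqref{eq:gap} are large, and repeat.

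Bartels and Milicevic~\cite{BarMil19} studied this method for the nonlinear Laplace problem and the Rudin-Osher-Fatemi (ROF) model~\cite{ROF92}, continuing~\cite{Bar15}, and observed improved convergence rates. Related schemes are used in limit analysis~\cite{CPB08}, for inpainting and optical flow~\cite{AHL24}, and with reconstructed in place of computed dual fields~\cite{BK22,BK23,BK24}. Local efficiency of the gap with respect to a total error is discussed in~\cite{Gaz26}. Optimal convergence of gap-driven refinement is listed as an open problem in~\cite[Sect.~1.10]{BK24}, where convergence is expected on the grounds of a global equivalence with residual estimators. For nonsmooth problems it has to our knowledge not been decided whether the gap tends to zero at all.

The available convergence theory concerns other indicators. Residual estimators for the nonlinear Laplacian are treated in~\cite{Vee02,DK08,BDK12}, and elastoplasticity in~\cite{COV06}. Plain convergence for degenerate convex problems with differentiable integrands is proved in~\cite{Car08,OP11,CT22}. The general results in~\cite{MSV08,Sie11,GP22} use local bounds for residuals or powers of the mesh size in the indicators. The closest analogue of our question is the convergence of least-squares methods for linear problems with their built-in estimator~\cite{FP20}. The gap contains no power of the mesh size. Moreover, if $\phi$ is nonsmooth and degenerate, it can vanish on a region in which both discrete problems have large residuals.

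In this paper we show that this effect can stop the method, and we identify the integrands for which it cannot. The decisive condition is the following:
\begin{equation}\label{eq:kink}\tag{K}
\begin{gathered}
\text{if $\phi$ is affine on a segment $[a,a']$ with $a\neq a'$,}\\
\text{then $\phi$ is differentiable at every point of $[a,a']$.}
\end{gathered}
\end{equation}
Flat pieces and kinks are both allowed, but they may not touch. We consider scalar problems in dimension $d\ge2$, the lowest-order spaces of~\cite{BarMil19}, and exact integration. Our results are as follows.
\begin{enumerate}
\item Let $\phi$ have growth $\sigma\in(1,\infty)$. The method converges for all problems whose lower-order terms and boundary data are adapted to the initial triangulation in the sense of Assumption~\ref{ass:data} if and only if~\eqref{eq:kink} holds (Corollary~\ref{cor:iff}).
\item In the same setting it converges for every $\phi$ if $\psi$ is strictly convex. It converges for every $\phi$ and $\psi$ if the distance between the primal solution and the piecewise constant multiplier of the dual problem is added to the indicators (Theorem~\ref{thm:conv}).
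\item The unmodified method converges for the ROF model with natural boundary conditions and any datum in $L^2(\Om)$, although the total variation violates~\eqref{eq:kink} (Theorem~\ref{thm:rof}).
\item It can fail for $L^1$-TV denoising and for inpainting. For one fixed $L^1$-TV problem the gap stagnates on all sufficiently fine initial triangulations of a uniform family (Theorem~\ref{thm:tv}).
\end{enumerate}
No regularity of solutions is assumed, and no convergence rates are claimed.

As in~\cite{BV84,MSV08,Sie11}, we split the domain into the elements that are eventually left alone and the set where the mesh size tends to zero. The gap vanishes in the limit on the first part. The main step is to bound the gap on the second part by a pairing of the Lagrange multipliers of the two discrete problems on the first part. This step uses nodal averaging~\cite{KP03}, and it is related to the limit spaces for discontinuous Galerkin methods in~\cite{KG19}. For the ROF model we use in addition patchwise equilibration as in~\cite{BS08} and normal traces of bounded vector fields~\cite{Anz83,CP20}.

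Section~\ref{sec:prelim} fixes the notation and the algorithm, and Section~\ref{sec:abstract} contains the estimate for the limiting gap. The characterization is proved in Section~\ref{sec:growth}. Sections~\ref{sec:rof} and~\ref{sec:tv} are devoted to total variation problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Function spaces and convex analysis}

Let $\Om\subset\R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain with a closed Dirichlet boundary $\Gamma_\DD$ and Neumann boundary $\Gamma_\NN=\partial\Om\setminus\Gamma_\DD$. We write $(\cdot,\cdot)$ for the integral of a scalar product over $\Om$, $\|\cdot\|$ for the $L^2$-norm, and $t_+=\max\{t,0\}$. For $\sigma\in(1,\infty)$ and $\sigma'=\sigma/(\sigma-1)$ let
\[
X=W^{1,\sigma}_\DD(\Om),\qquad Y=W^{\sigma'}_\NN(\diver;\Om)
\]
be the spaces with vanishing trace on $\Gamma_\DD$ and vanishing normal trace on $\Gamma_\NN$. With the abbreviations
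\[
Bv=(\nabla v,v),\qquad Cq=(q,\diver q)
\]
we have $(Cq,Bv)=0$ for $v\in X$ and $q\in Y$. The annihilator of a subspace $U$ in the duality of $L^\sigma$ and $L^{\sigma'}$ is denoted by $U^\perp$.

For a convex function $W$ with conjugate $W^*$ we set
\[
\gamma(\Xi,\Lambda)=W(\Xi)+W^*(\Lambda)-\Lambda\cdot\Xi\ \ge0 .
\]
This quantity vanishes if and only if $\Lambda\in\partial W(\Xi)$. It satisfies
\begin{equation}\label{eq:four}
\gamma(\Xi_1,\Lambda_1)+\gamma(\Xi_2,\Lambda_2)
=\gamma(\Xi_1,\Lambda_2)+\gamma(\Xi_2,\Lambda_1)-(\Lambda_1-\Lambda_2)\cdot(\Xi_1-\Xi_2).
\end{equation}
A finite convex function $\phi$ is affine on $[a,a']$ if and only if $\partial\phi(a)\cap\partial\phi(a')\neq\emptyset$. Hence~\eqref{eq:kink} is equivalent to the implication
\begin{equation}\label{eq:kink2}
\partial\phi(a)\text{ is not a singleton and }\partial\phi(a)\cap\partial\phi(a')\neq\emptyset
\quad\Longrightarrow\quad a'=a .
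\end{equation}

\subsection{Finite element spaces}

Let $\cT_0$ be a regular triangulation of $\Om$ such that $\Gamma_\DD$ is a union of sides and the matching condition of~\cite{Ste08} holds. All triangulations $\cT_\ell$ arise from $\cT_0$ by the bisection rule of~\cite{Ste08}, which is newest vertex bisection if $d=2$. They are nested and uniformly shape regular. The letter $c$ stands for positive constants that do not depend on $\ell$.

We write $h_T$ for the diameter of $T$, $\varphi_z$ for the nodal basis function of a node $z$ with support $\omega_z$, and $\omega_T$ for the union of the elements that meet $T$. The spaces $\cL^k(\cT_\ell)$ and $\cS^1(\cT_\ell)$ consist of elementwise polynomials of degree $k$ and of continuous elementwise affine functions. The operator $\Pi_\ell$ takes elementwise means, and $\cI_\ell$ is the nodal interpolant. With the Brezzi-Douglas-Marini space $\mathcal{BDM}(\cT_\ell)=\cL^1(\cT_\ell)^d\cap H(\diver;\Om)$ we set
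\[
X_\ell=\cS^1(\cT_\ell)\cap X,\qquad Y_\ell=\mathcal{BDM}(\cT_\ell)\cap Y .
\]

The counterexamples use the translation invariant Kuhn triangulation of a box composed of cubes of side length $h$, with its standard labeling. In the conforming closure of a marked element, all new elements lie within a distance $c_{\rm loc}h$ of that element, where $c_{\rm loc}$ depends only on $d$, cf.~\cite[Sect.~5]{Ste08}. This gives the following locality property.
\begin{itemize}
\item[(L)] An element of the initial Kuhn triangulation is not bisected as long as its distance from all marked elements exceeds $c_{\rm loc}h$.
\end{itemize}

\subsection{Adaptive algorithm and limit triangulation}

For $\ell=0,1,\dots$ the algorithm performs three steps.
\begin{enumerate}
\item Compute a minimizer $u_\ell$ of $E$ and a maximizer $p_\ell$ of $D$ in the discrete spaces on $\cT_\ell$. Any choice is allowed if they are not unique.
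\item Set $\eta_\ell=\eta(u_\ell,p_\ell)$, let $\eta_\ell^2(T)$ be the contribution of $T\in\cT_\ell$ to~\eqref{eq:gap}, and mark a set $\cM_\ell\subset\cT_\ell$.
\item Let $\cT_{\ell+1}$ be the coarsest regular refinement of $\cT_\ell$ in which all marked elements are bisected.
\end{enumerate}
If nothing is marked, the sequences are continued as constant sequences. The marking is assumed to satisfy
\begin{itemize}
\item[(M1)] $\max_{T\in\cT_\ell}\eta_\ell^2(T)\le c_M\max_{T\in\cM_\ell}\eta_\ell^2(T)$, where $\max\emptyset=0$;
\item[(M2)] elements with vanishing indicator are not marked.
\end{itemize}
The maximum strategy has both properties. So does the D\"orfler strategy of~\cite{BarMil19}, in which $\cM_\ell$ has minimal cardinality subject to $\sum_{T\in\cM_\ell}\eta_\ell^2(T)\ge\vartheta\eta_\ell^2$ with $0<\vartheta\le1$. Indeed, (M2) is clear, and (M1) holds with $c_M=1/\vartheta$ if only one element is marked. Otherwise it holds with $c_M=2$, since a larger unmarked indicator could replace two marked ones. The convergence proofs use only (M1), and the counterexamples use only (M2).

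Let $\cT^+$ be the set of elements that belong to all but finitely many $\cT_\ell$, let $\cN^+$ be the set of their vertices, and let
\[
\Om^+=\Om\cap\bigcup_{T\in\cT^+}T,\qquad \Om^0=\Om\setminus\Om^+ .
\]
We write $\Pi_+$ and $\cI_+$ for means and nodal interpolants on the elements of $\cT^+$. The next lemma is standard, cf.~\cite{MSV08}.

\begin{lemma}[Limit triangulation]\label{lem:mesh}
{\rm(i)} Given $\delta>0$, for all large $\ell$ the elements of $\cT_\ell$ with $h_T\ge\delta$ are exactly those of $\cT^+$ with $h_T\ge\delta$. In particular, the diameters of the marked elements and of the elements that meet $\Om^0$ tend to zero uniformly.

{\rm(ii)} If $T\in\cT^+$, then for large $\ell$ all elements of $\cT_\ell$ that meet $T$ belong to $\cT^+$. Hence $\Om^+$ is open, and the functions $\varphi_z$, $z\in\cN^+$, are eventually independent of $\ell$ and form a locally finite partition of unity on $\Om^+$.
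\end{lemma}

\begin{proof}
Bisection can produce only finitely many simplices of diameter at least $\delta$. Each of them either belongs to $\cT^+$ or is absent from $\cT_\ell$ for large $\ell$. This proves~(i). Elements that meet $T$ have diameter at least $h_T/c$, so that (ii) follows from~(i).
\end{proof}

\section{Abstract estimate for the limiting gap}\label{sec:abstract}

The following hypotheses are in force in this section and the next.

\begin{assumption}\label{ass:data}
{\rm(i)} The function $\phi:\R^d\to\R$ is convex, and for some $\sigma\in(1,\infty)$ we have $c^{-1}|a|^\sigma-c\le\phi(a)\le c(1+|a|^\sigma)$.

{\rm(ii)} For $x\in T\in\cT_0$ we have $\psi(x,s)=\psi_T(s-g(x))$, where $g\in L^\sigma(\Om)$ and $\psi_T:\R\to\R$ is convex with $|\psi_T(s)|\le c(1+|s|^\sigma)$. For every $T\in\cT_0$, the function $\psi_T$ is differentiable or $g|_T$ is affine.

{\rm(iii)} The set $\Gamma_\DD$ is not empty, and the boundary data are given by $u_\DD\in\cS^1(\cT_0)$ and $p_\NN\in\mathcal{BDM}(\cT_0)$.
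\end{assumption}

Part (ii) includes elementwise constant loads, friction terms, penalized obstacles, and fidelity terms $|s-g|^r$ with $1<r\le\sigma$ and arbitrary $g\in L^\sigma(\Om)$.

For $\Xi=(\xi,w)$ let $W(x,\Xi)=\phi(\xi)+\psi(x,w)$, and let $\gamma$ be associated with $W(x,\cdot)$. On $L^\sigma(\Om;\R^{d+1})$ and $L^{\sigma'}(\Om;\R^{d+1})$, respectively, we define
\[
\begin{split}
\cE(\Xi)&=\int_\Om W(x,\Xi)\dx-(Cp_\NN,\Xi),\\
\cD(\Lambda)&=-\int_\Om W^*(x,\Lambda)\dx+(\Lambda-Cp_\NN,Bu_\DD).
\end{split}
\]
The primal problem is to minimize $E(v)=\cE(Bv)$ on $u_\DD+X$. The term $(Cp_\NN,Bv)$ is the Neumann load $p_\NN\cdot n$, up to a constant. The dual problem is to maximize $D(q)=\cD(Cq)$ on $p_\NN+Y$. The discrete problems are posed on $u_\DD+X_\ell$ and $p_\NN+Y_\ell$. We have
\begin{equation}\label{eq:ED}
\cE(\Xi)-\cD(\Lambda)=\int_\Om\gamma(\Xi,\Lambda)\dx+(\Lambda-Cp_\NN,\Xi-Bu_\DD),
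\end{equation}
which contains~\eqref{eq:gap}. The growth conditions imply that $\cE$ is continuous, that $E$ is coercive on $u_\DD+X$, and that
\begin{equation}\label{eq:lower}
W^*(x,\Lambda)\ge c^{-1}|\Lambda|^{\sigma'}-c(1+|g(x)|^\sigma).
\end{equation}
Since $\cE$ is continuous, the sum rule for subdifferentials and the formula for subdifferentials of integral functionals~\cite{ET99} give the following multiplier rule.
\begin{itemize}
\item[(F)] If $U$ is a closed subspace and $\Xi$ minimizes $\cE$ on $Bu_\DD+U$, then there is $\Lambda\in Cp_\NN+U^\perp$ with $\gamma(\Xi,\Lambda)=0$ almost everywhere. In particular, $\cE(\Xi)=\cD(\Lambda)$.
\end{itemize}

The multipliers of the discrete dual problems are nonconforming. We compare them with conforming functions by averaging. For $w\in L^\sigma(\Om)$ let $A_\ell w\in X_\ell$ be the function whose value at a node $z\notin\Gamma_\DD$ is the arithmetic mean of the values of $\Pi_\ell w$ on the elements containing $z$.

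\begin{lemma}[Averaging]\label{lem:av}
If $(\xi,w)\in(CY_\ell)^\perp$, then for all $T\in\cT_\ell$
\begin{equation}\label{eq:av}
\|\nabla A_\ell w\|_{L^\sigma(T)}+h_T^{-1}\|\Pi_\ell w-A_\ell w\|_{L^\sigma(T)}\le c\|\xi\|_{L^\sigma(\omega_T)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be an inner side or a side in $\Gamma_\DD$. Let $q_S\in Y_\ell$ be the Raviart-Thomas basis field with unit normal component on $S$ and support $\omega_S$. The jump of $\Pi_\ell w$ across $S$, which means its trace if $S\subset\Gamma_\DD$, satisfies
\[
|S|\,\big|[\Pi_\ell w]_S\big|=|(w,\diver q_S)|=|(\xi,q_S)|\le c\|\xi\|_{L^1(\omega_S)} .
\]
The elements around a vertex $z$ of $T$ are connected through sides that contain $z$. If $z\in\Gamma_\DD$, then some side in $\Gamma_\DD$ contains $z$. Summing jumps gives
\[
\big|\Pi_\ell w|_T-A_\ell w(z)\big|\le ch_T^{1-d}\|\xi\|_{L^1(\omega_T)} .
\]
H\"older's inequality and an inverse estimate yield~\eqref{eq:av}.
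\end{proof}

\begin{lemma}[Dual multipliers]\label{lem:mult}
The functional $\cE$ has a minimizer $\Xi_\ell=(\xi_\ell,w_\ell)$ on $Bu_\DD+(CY_\ell)^\perp$ with $w_\ell-g\in\cL^0(\cT_\ell)$. Every sequence of such minimizers is bounded in $L^\sigma$. The discrete dual problem is solvable, and $\cE(\Xi_\ell)=D(p_\ell)$.
\end{lemma}

\begin{proof}
Replacing $w$ by $g+\Pi_\ell(w-g)$ preserves the constraint and, by Jensen's inequality, does not increase $\cE$. For pairs of this form, Lemma~\ref{lem:av} applied to $(\xi,w)-Bu_\DD$ and Poincar\'e's inequality give $\|w\|_{L^\sigma}\le c(1+\|\xi\|_{L^\sigma})$. Since $\psi_T(s)\ge-c(1+|s|)$, the functional $\cE$ is coercive on these pairs, uniformly in $\ell$. Thus minimizers exist, and they are bounded because $\cE(\Xi_\ell)\le E(u_\DD)$.

Rule (F) with $U=(CY_\ell)^\perp$ provides $q\in p_\NN+Y_\ell$ with $D(q)=\cE(\Xi_\ell)$. By~\eqref{eq:ED} we have $D\le\cE(\Xi_\ell)$ on $p_\NN+Y_\ell$, so $q$ is a maximizer.
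\end{proof}

We fix such minimizers. The function $\Pi_\ell w_\ell$ is the Lagrange multiplier for the divergence in the discrete dual problem, i.e., the scalar unknown of the mixed method. It defines the \emph{augmented indicators}
\begin{equation}\label{eq:aug}
\widetilde\eta_\ell^{\,2}(T)=\eta_\ell^2(T)+\|\Pi_\ell(u_\ell-w_\ell)\|_{L^\sigma(T)}^\sigma .
\end{equation}
They may be used in place of $\eta_\ell^2(T)$ in the marking step and in (M1).

Let $X_\infty$ be the closure of $\bigcup_\ell X_\ell$ in $X$. The next lemma shows that the nonconformity disappears on $\Om^0$.

\begin{lemma}[Conformity in the limit]\label{lem:conf}
Let $(\xi,w)\in(CY_\ell)^\perp$ for all $\ell$. There is $v\in X_\infty$ with $Bv=(\xi,w)$ almost everywhere in $\Om^0$ and $v|_T=A_\ell w|_T$ for every $T\in\cT^+$ and all large $\ell$.
\end{lemma}

\begin{proof}
By~\eqref{eq:av}, a subsequence of $(A_\ell w)$ converges weakly in $X$ to some $v\in X_\infty$. On $T\in\cT^+$ the sequence is eventually constant by Lemma~\ref{lem:mesh}. In $L^\sigma(\Om^0)$ we have $\Pi_\ell w\to w$ and $\Pi_\ell w-A_\ell w\to0$. Hence $v=w$ there.

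The pair $(\xi',w')=(\xi,w)-Bv$ annihilates all $CY_\ell$, and $w'=0$ in $\Om^0$. From~\eqref{eq:av} we also obtain
\begin{equation}\label{eq:summ}
\sum_{T\in\cT^+}h_T^{-1}\|\Pi_+w'\|_{L^1(T)}<\infty .
\end{equation}
Let $\theta\in C_c^\infty(\Om;\R^d)$. We test with $\cI_\ell\theta\in Y_\ell$, which is bounded in $W^{1,\infty}$. Dominated convergence gives
\[
0=\int_{\Om^0}\xi'\cdot\theta\dx+\sum_{T\in\cT^+}\ \sum_{z\in\cN^+\cap T}\int_T\theta(z)\cdot\big(\xi'\varphi_z+w'\nabla\varphi_z\big)\dx .
\]
As $\nabla\varphi_z$ is constant on $T$, the double sum converges absolutely by~\eqref{eq:summ}. For fixed $z$ the sum over $T$ vanishes, since $\theta(z)\varphi_z\in Y_\ell$ for large $\ell$. Therefore $\xi'=0$ in $\Om^0$.
\end{proof}

The sequence $(\eta_\ell)$ is nonincreasing. We now estimate its limit by an integral over $\Om^+$ only.

\begin{proposition}[Limiting gap]\label{prop:limit}
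Let the algorithm be run with the indicators $\eta_\ell^2(T)$ or with~\eqref{eq:aug}. Along a subsequence, $u_\ell$, $p_\ell$, and $\Xi_\ell$ converge weakly to limits $u$, $p$, and $\Xi=(\xi,w)$. There is $\Lambda=(\lambda,\mu)\in L^{\sigma'}(\Om;\R^{d+1})$ with $\Lambda-Cp\in(BX_\infty)^\perp$ such that
\begin{equation}\label{eq:incl}
\begin{aligned}
\lambda,\,p&\in\partial\phi(\nabla u), &\qquad p&\in\partial\phi(\xi),\\
\mu,\,\diver p&\in\partial\psi(x,u), & \diver p&\in\partial\psi(x,w)
\end{aligned}
\end{equation}
almost everywhere in $\Om^+$. If $v\in X_\infty$ is associated with $\Xi-Bu$ by Lemma~\ref{lem:conf}, then
\begin{equation}\label{eq:key}
\lim_{\ell\to\infty}\eta_\ell^2\le\int_{\Om^+}(\lambda-p)\cdot\nabla v+(\mu-\diver p)\,v\dx .
\end{equation}
If~\eqref{eq:aug} is used, then in addition $\Pi_+(w-u)=0$ in $\Om^+$.
\end{proposition}

\begin{proof}
\emph{Step 1: limits.} The three sequences are bounded by coercivity, \eqref{eq:lower}, and Lemma~\ref{lem:mult}. We pass to a weakly convergent subsequence. Since $E$ is continuous and convex, $u$ minimizes $E$ on $u_\DD+X_\infty$ and $E(u_\ell)\to E(u)$. Rule (F) with $U=BX_\infty$ gives $\Lambda$ with $\gamma(Bu,\Lambda)=0$. We have $\Lambda-Cp\in(BX_\infty)^\perp$ because $p-p_\NN\in Y$.

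The pair $\Xi-Bu_\DD$ annihilates every $CY_\ell$ and hence also $Cp-Cp_\NN$. Semicontinuity and~\eqref{eq:ED} show that
\[
\cE(\Xi)\le\lim\cE(\Xi_\ell)=\lim D(p_\ell)\le D(p)\le\cE(\Xi).
\]
Thus $\gamma(\Xi,Cp)=0$ almost everywhere and $\eta_\ell\to\eta(u,p)$. Using~\eqref{eq:ED} again we find
\begin{equation}\label{eq:breg}
\begin{split}
\int_\Om\gamma(Bu_\ell,\Lambda)\dx&=E(u_\ell)-E(u)\to0,\\
\int_\Om\gamma(\Xi,Cp_\ell)\dx&=D(p)-D(p_\ell)\to0 .
\end{split}
\end{equation}

\emph{Step 2: the indicators tend to zero.} Let $T_\ell\in\cM_\ell$, so that $|T_\ell|\to0$. By~\eqref{eq:lower} and Young's inequality,
\[
|Cp_\ell|^{\sigma'}\le c\big(\gamma(\Xi,Cp_\ell)+|\Xi|^\sigma+|g|^\sigma+1\big).
\]
Hence $\|Cp_\ell\|_{L^{\sigma'}(T_\ell)}\to0$. Identity~\eqref{eq:four} gives
\begin{equation}\label{eq:point}
\gamma(Bu_\ell,Cp_\ell)\le\gamma(Bu_\ell,\Lambda)+\gamma(\Xi,Cp_\ell)+(\Lambda-Cp_\ell)\cdot(Bu_\ell-\Xi).
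\end{equation}
We integrate over $T_\ell$ and use~\eqref{eq:breg} and H\"older's inequality. This shows $\eta_\ell^2(T_\ell)\to0$.

Next, Lemma~\ref{lem:av} applies to $\Xi_\ell-Bu_\ell$. Hence $A_\ell(w_\ell-u_\ell)$ is bounded in $X$, and so in $L^r(\Om)$ for some $r>\sigma$. Its distance from $\Pi_\ell(w_\ell-u_\ell)$ in $L^\sigma(T_\ell)$ is at most $ch_{T_\ell}$. Therefore also $\widetilde\eta_\ell^{\,2}(T_\ell)\to0$.

By (M1), the largest of the indicators in use tends to zero. Lower semicontinuity on each $T\in\cT^+$ gives $\gamma(Bu,Cp)=0$ in $\Om^+$. Together with Step~1 this proves~\eqref{eq:incl}. The last assertion of the proposition follows in the same way.

\emph{Step 3: transfer to $\Om^+$.} Inequality~\eqref{eq:point} also holds with $(u,p)$ in place of $(u_\ell,p_\ell)$, and then the first two terms on its right-hand side vanish. In $\Om^0$ we have $\Xi-Bu=Bv$. Since $(\Lambda-Cp,Bv)=0$, we conclude that
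\[
\begin{split}
\eta^2(u,p)=\int_{\Om^0}\gamma(Bu,Cp)\dx
&\le-\int_{\Om^0}(\Lambda-Cp)\cdot Bv\dx\\
&=\int_{\Om^+}(\Lambda-Cp)\cdot Bv\dx .\qedhere
\end{split}
\]
\end{proof}

\section{Problems with superlinear growth}\label{sec:growth}

\subsection{Convergence}

In~\eqref{eq:key}, the factor $\lambda-p$ can be nonzero only at kinks of $\phi$. The factor $\nabla v$ can be nonzero only near elements on which $\xi\neq\nabla u$, which requires a flat piece of $\phi$. Condition~\eqref{eq:kink} keeps these two sets apart.

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{ass:data} and {\rm(M1)} hold. Suppose that
\begin{itemize}
\item[(a)] $\phi$ satisfies~\eqref{eq:kink}, or
\item[(b)] all $\psi_T$ are strictly convex, or
\item[(c)] the augmented indicators~\eqref{eq:aug} are used.
\end{itemize}
Then $\eta_\ell\to0$. In particular, $E(u_\ell)\to\min E$ and $D(p_\ell)\to\max D$, and all weak accumulation points of $(u_\ell)$ and $(p_\ell)$ are exact solutions.
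\end{theorem}

\begin{proof}
We show that the right-hand side of~\eqref{eq:key} is not positive. In case~(b), the inclusions~\eqref{eq:incl} give $w=u$ in $\Om^+$. In cases (b) and (c) we thus have $\Pi_+(w-u)=0$, and hence $v=0$ in $\Om^+$.

Assume (a). Call $T\in\cT^+$ \emph{rigid} if $\phi$ is not differentiable at $\nabla u|_T$. We claim that an element $T'\in\cT^+$ that shares a side $S$ with a rigid element $T$ is rigid. Let $a,a'$ be the gradients of $u$ on $T,T'$, and let $b,b'$ be the values of $p|_T$ and $p|_{T'}$ at a point of $S$. By~\eqref{eq:incl} and continuity, $b\in\partial\phi(a)$ and $b'\in\partial\phi(a')$. The vector $a-a'$ is normal to $S$ and $b-b'$ is tangential, so $(b-b')\cdot(a-a')=0$. Identity~\eqref{eq:four} for $\phi$ then gives $b'\in\partial\phi(a)$, and~\eqref{eq:kink2} gives $a'=a$. This proves the claim. Consequently, for each $z\in\cN^+$ either all or none of the elements in $\omega_z$ are rigid.

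Let $O$ be the union of the elements of $\cT^+$ that are not rigid. In $O$ we have $\lambda=p$. For a node $z\in O\setminus\Gamma_\DD$ it follows that
\[
(\mu-\diver p,\varphi_z)=(\Lambda-Cp,B\varphi_z)=0 .
\]
We expand $v=\sum_zv(z)\varphi_z$ in $O$ and note that $\sum_z|v(z)|\varphi_z\le c\,\Pi_+|v|$. Dominated convergence shows that $O$ contributes zero to~\eqref{eq:key}.

Let $T$ be rigid. By~\eqref{eq:incl} and~\eqref{eq:kink2} we have $\xi=\nabla u$ in $\omega_T$. Estimate~\eqref{eq:av} for $\Xi-Bu$ yields
\[
\nabla v=0,\qquad v=\Pi_+(w-u)\qquad\text{on }T .
\]
It remains to show that $(\mu-\diver p)v\le0$ on $T$. This is clear if $\psi(x,\cdot)$ is differentiable at $u(x)$ for almost every $x\in T$, because then $\mu=\diver p$. Otherwise $g|_T$ is affine by Assumption~\ref{ass:data}. A convex function of one variable has at most countably many kinks, so $u-g$ must be constant on $T$. The function $w-g$ is constant on $T$ by Lemma~\ref{lem:mult}. Hence $v=w-u$ on $T$. Monotonicity of $\partial\psi(x,\cdot)$ and~\eqref{eq:incl} give $(\mu-\diver p)(w-u)\le0$.
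\end{proof}

\begin{remarks}
1. Condition~\eqref{eq:kink} holds for all differentiable integrands, e.g., for the nonlinear Laplacian and for the optimal design and relaxed double-well energies in~\cite{CT22}. It also holds for all strictly convex integrands, e.g., for the Bingham energy $|a|^2/2+|a|$. It fails for $(|a_1|+\dots+|a_d|)^2$, and for the Kohn-Strang integrand~\cite{KS86}, which equals $2|a|$ for $|a|\le1$ and $1+|a|^2$ otherwise.

2. Exact discrete solutions are not needed in cases (a) and (b). The proof uses only that $\eta^2(u_\ell,p_\ell)$ exceeds its minimal value on $\cT_\ell$ by a null sequence.

3. Convergence can always be enforced by also marking an element of largest diameter. The additional term in~\eqref{eq:aug} instead measures the disagreement of the two discrete problems that the gap fails to detect.
\end{remarks}

\subsection{Stagnation}

If a flat piece touches a kink, the flat piece allows an exact solution of low energy. The kink allows a single coarse element to block this solution while the indicator of that element is zero.

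\begin{theorem}[Stagnation]\label{thm:stag}
Let $\phi$ satisfy Assumption~\ref{ass:data}{\rm(i)} and violate~\eqref{eq:kink}. There are a parallelepiped $\Om$, a triangulation $\cT_0$, and data as in Assumption~\ref{ass:data} with the following property. For every marking with {\rm(M2)} and every choice of discrete solutions,
\[
\eta_\ell=\eta_0>0\qquad\text{and}\qquad\inf_\ell\ \inf_{u\in\operatorname{argmin}E}\|u_\ell-u\|_{L^\sigma(\Om)}>0 .
\]
The functions $g$ and $u_\DD$ can be chosen affine, $p_\NN$ constant, and all $\psi_T$ differentiable.
\end{theorem}

\begin{proof}
\emph{Step 1: normalization.} Since~\eqref{eq:kink2} fails, there are $a_0\neq a_1$ and $b_0\neq b_1$ with $b_0,b_1\in\partial\phi(a_0)$ and $b_0\in\partial\phi(a_1)$. Set $\zeta=a_1-a_0$ and $\nu=b_1-b_0$. Monotonicity gives $\nu\cdot\zeta\le0$. The function $\phi_0(a)=\phi(a_0+a)-\phi(a_0)-b_0\cdot a$ satisfies
\begin{equation}\label{eq:phi0}
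\phi_0(0)=\phi_0(\zeta)=0,\qquad\phi_0(a)\ge(\nu\cdot a)_+ .
\end{equation}

\emph{Step 2: geometry.} Fix an integer $n\ge1$ with $2n-1>c_{\rm loc}$. Put $\kappa=0$ if $\nu\cdot\zeta=0$ and $\kappa=1/(2n+2)$ otherwise, and let
\[
\widehat\nu=2e_1+e_d,\qquad\widehat\zeta=-e_1+(2-\kappa)e_d,\qquad\text{so that}\quad\widehat\nu\cdot\widehat\zeta=-\kappa .
\]
Choose $t>0$ with $t\,\nu\cdot\zeta=-\kappa$. There is an invertible matrix $M$ with $M\widehat\nu=t\nu$ and $M^{\top}\zeta=\widehat\zeta$. Indeed, if $\kappa>0$, map $\widehat\zeta^\perp$ isomorphically onto $\zeta^\perp$ and $\widehat\nu$ to $t\nu$. If $\kappa=0$, choose the isomorphism so that it maps $\widehat\nu$ to $t\nu$, and map $\widehat\zeta/|\widehat\zeta|^2$ to $\zeta/|\zeta|^2$.

We describe all sets in the coordinates $y=M^{-1}x$. Let $\Om$ be the cube $(0,2n+1)^d$, let $\cT_0$ be its Kuhn triangulation with $h=1$, and let $\Gamma_\DD$ be the face $y_d=0$. Consider the two elements
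\[
T_*=\{1\ge y_1\ge\dots\ge y_d\ge0\},\qquad K=T_*+n\widehat\nu .
\]
Their distance in these coordinates exceeds $c_{\rm loc}$. Define $v_*(x)=(\zeta\cdot x)_+=(\widehat\zeta\cdot y)_+$. This function vanishes on $\Gamma_\DD$. At the vertex $(1,\dots,1)+n\widehat\nu$ of $K$ it takes the value $1-\kappa(n+1)\ge1/2$.

Let $v\in X_\ell$ and suppose that $T_*\in\cT_\ell$. Then $v=\beta y_d$ on $T_*$ for some $\beta\in\R$. The derivative of $v$ in the direction $\widehat\nu$ is $t\nu\cdot\nabla v$, and it equals $\beta$ on $T_*$. Hence $v_+\le t(\nu\cdot\nabla v)_+$ on $T_*$. We integrate along the segments that join $y\in T_*$ to $y+n\widehat\nu\in K$ and use~\eqref{eq:phi0}. With $c_0=(n+1)t$ this gives
\begin{equation}\label{eq:lock}
\int_Kv_+\dx\le c_0\int_\Om(\nu\cdot\nabla v)_+\dx\le c_0\int_\Om\phi_0(\nabla v)\dx .
\end{equation}

\emph{Step 3: data.} Let $u_\DD=a_0\cdot x$, $p_\NN=b_0$, and $g=a_1\cdot x$. Let $\psi_K(s)=(\veps/\sigma)(-s)_+^\sigma$, and $\psi_T=0$ for $T\neq K$. We fix $\veps>0$ with $\veps c_0\max_Kv_*^{\sigma-1}\le1/2$. With $E_0=-|\Om|\phi^*(b_0)$ we have
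\[
E(u_\DD+v)=E_0+\int_\Om\phi_0(\nabla v)\dx+\frac\veps\sigma\int_K(\zeta\cdot x-v)_+^\sigma\dx .
\]
By~\eqref{eq:phi0}, $E(u_\DD+v_*)=E_0=D(b_0)$. So $u_\DD+v_*$ and $b_0$ are exact solutions. Every minimizer $u$ satisfies $u-u_\DD\ge\zeta\cdot x$ in $K$. Since $b_0\in p_\NN+Y_\ell$, every $p_\ell$ is an exact dual solution, and therefore $\diver p_\ell=\partial_s\psi(x,u_\DD+v_*)=0$.

\emph{Step 4: induction.} Suppose that $T_*\in\cT_\ell$. Convexity of $\psi_K$ and~\eqref{eq:lock} give, for $v\in X_\ell$,
\[
\begin{split}
E(u_\DD+v)-E(u_\DD)&\ge\int_\Om\phi_0(\nabla v)\dx-\veps\int_Kv_*^{\sigma-1}v\dx\\
&\ge\frac12\int_\Om\phi_0(\nabla v)\dx .
\end{split}
\]
Hence $E(u_\ell)=E(u_\DD)$ and $\phi_0(\nabla(u_\ell-u_\DD))=0$. By~\eqref{eq:lock} we have $u_\ell\le u_\DD$ in $K$. It follows that
\[
\eta_\ell^2=E(u_\ell)-E_0=\int_K\psi(x,u_\ell)\dx=\frac\veps\sigma\int_Kv_*^\sigma\dx>0,
\]
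and that $\|u_\ell-u\|_{L^\sigma(K)}\ge\|v_*\|_{L^\sigma(K)}$ for every minimizer $u$.

Because $\diver p_\ell=0$ and $\psi^*(x,0)=0$, the second integrand in~\eqref{eq:gap} is $\psi(x,u_\ell)$. Its integral over $K$ is already the whole gap. So all indicators outside $K$ vanish. By (M2) and (L) we obtain $T_*\in\cT_{\ell+1}$.
\end{proof}

Theorems~\ref{thm:conv} and~\ref{thm:stag} combine to the following statement.

\begin{corollary}[Characterization]\label{cor:iff}
Let $\phi$ satisfy Assumption~\ref{ass:data}{\rm(i)}, and fix a marking strategy with {\rm(M1)} and {\rm(M2)}. The algorithm with the indicators $\eta_\ell^2(T)$ yields $\eta_\ell\to0$ for all $\Om$, $\cT_0$, and data as in Assumption~\ref{ass:data} if and only if $\phi$ satisfies~\eqref{eq:kink}.
\end{corollary}

\section{Rudin-Osher-Fatemi image denoising}\label{sec:rof}

\subsection{Primal and dual formulation}

Let $\Gamma_\DD=\emptyset$, $g\in L^2(\Om)$, and $\alpha>0$. The ROF model and its dual are defined by
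\[
E(v)=|\DD v|(\Om)+\frac\alpha2\|v-g\|^2,\qquad
D(q)=\frac\alpha2\|g\|^2-\frac1{2\alpha}\|\diver q+\alpha g\|^2
\]
for $v\in BV(\Om)\cap L^2(\Om)$ and $q\in H_\NN(\diver;\Om)$ with $|q|\le1$. We take $X_\ell=\cS^1(\cT_\ell)$. For $Y_\ell$ we admit both spaces considered in~\cite{BarMil19}, namely the intersection of $H_\NN(\diver;\Om)$ with $\cL^1(\cT_\ell)^d$ or with $\cS^1(\cT_\ell)^d$. With $\ou_\ell=g+\alpha^{-1}\diver p_\ell$ the indicators are
\[
\eta_\ell^2(T)=\int_T|\nabla u_\ell|-p_\ell\cdot\nabla u_\ell\dx+\frac\alpha2\|u_\ell-\ou_\ell\|_{L^2(T)}^2 .
\]
The datum is not projected. If $g\in\cL^0(\cT_0)$, this is exactly the scheme of~\cite{BarMil19}.

Theorem~\ref{thm:conv}(b) does not apply, since the total variation has linear growth. The energy can concentrate on the interface between $\Om^+$ and $\Om^0$, and we need a one-sided estimate there.

\subsection{Pairings}

Let $q\in L^\infty(\Om;\R^d)$ with $\diver q\in L^2(\Om)$, and let $v\in BV(\Om)\cap L^2(\Om)$. By~\cite{Anz83}, the distribution
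\[
\langle[q,\DD v],\theta\rangle=-(v,\diver(\theta q)),\qquad\theta\in C_c^\infty(\Om),
\]
is a Radon measure. On every open set $O\subset\Om$ it satisfies $|[q,\DD v]|\le\|q\|_{L^\infty(O)}|\DD v|$. If $q\in H_\NN(\diver;\Om)$, then $[q,\DD v](\Om)=-(v,\diver q)$.

We also use the coarea formula and the following facts on sets $A,F$ of finite perimeter, cf.~\cite[Ch.~3]{AFP00}. The measure $|\DD\chi_A|$ is the restriction of $\mathcal H^{d-1}$ to the reduced boundary $\partial^*A$. At every point of $\partial^*A$ the set $A$ blows up to a half-space. Outside $\partial^*A$ it has density $0$ or $1$ at $\mathcal H^{d-1}$-almost every point. The normals of $A$ and $F$ agree up to sign $\mathcal H^{d-1}$-almost everywhere on $\partial^*A\cap\partial^*F$.

The first step of the next proof is the bound for interior normal traces from~\cite{CP20}.

\begin{lemma}[One-sided bound]\label{lem:pair}
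Let $q$ and $v$ be as above, and let $F\subset\Om$ have finite perimeter with $|q|\le1$ almost everywhere in $F$. Then $|[q,\DD v]|\le|\DD v|$ on the set $F^\sharp$ of points of $\Om$ at which $F$ does not have density zero.
\end{lemma}

\begin{proof}
First let $A\subset F$ have finite perimeter. Let $\chi_\veps=\chi_A*\varrho_\veps$ with a radial mollifier, and let $\theta\in C_c^\infty(\Om)$. Then
\[
\langle[q,\DD\chi_A],\theta\chi_\veps\rangle=-\int_A\chi_\veps\diver(\theta q)\dx-\int_A\theta\,q\cdot\nabla\chi_\veps\dx .
\]
We have $\chi_\veps\to1/2$ on $\partial^*A$ and $\chi_\veps\to1$ almost everywhere in $A$. Therefore
\[
\begin{split}
\frac12\big|\langle[q,\DD\chi_A],\theta\rangle\big|&=\lim_{\veps\to0}\Big|\int_A\theta\,q\cdot\nabla\chi_\veps\dx\Big|\\
&\le\lim_{\veps\to0}\int_\Om(|\theta|\chi_A)*\varrho_\veps\,{\rm d}|\DD\chi_A|=\frac12\int_\Om|\theta|\,{\rm d}|\DD\chi_A| .
\end{split}
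\]
Thus $|[q,\DD\chi_A]|\le|\DD\chi_A|$ in $\Om$.

Now let $A\subset\Om$ be any set of finite perimeter. At $\mathcal H^{d-1}$-almost every point of $\partial^*A\cap F^\sharp$, one of the sets $A\setminus F$ and $(\Om\setminus A)\setminus F$ has density zero. Where $A\setminus F$ has density zero, the measures $\DD\chi_{A\setminus F}$ and $[q,\DD\chi_{A\setminus F}]$ vanish. There we may replace $A$ by $A\cap F$ and use the first step. At the remaining points we argue with $\Om\setminus A$, which only changes signs. Hence $|[q,\DD\chi_A]|\le|\DD\chi_A|$ on $F^\sharp$.

Finally, Fubini's theorem gives $[q,\DD v]=\int_\R[q,\DD\chi_{\{v>t\}}]\,{\rm d}t$ in the sense of distributions. The total variations of the integrands are integrable in $t$, so the identity holds for measures. The coarea formula completes the proof.
\end{proof}

\subsection{Convergence}

\begin{theorem}[Convergence for the ROF model]\label{thm:rof}
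Let $d\ge2$, $g\in L^2(\Om)$, and $\alpha>0$, and assume {\rm(M1)}. For every initial triangulation and both choices of $Y_\ell$ we have $\eta_\ell\to0$. The functions $u_\ell$ and $\ou_\ell$ converge in $L^2(\Om)$ to the minimizer of $E$.
\end{theorem}

\begin{proof}
\emph{Step 1: limits.} For $k\ge\ell$, strong convexity gives
\[
\frac\alpha2\|u_\ell-u_k\|^2\le E(u_\ell)-E(u_k),\qquad\frac\alpha2\|\ou_\ell-\ou_k\|^2\le D(p_k)-D(p_\ell).
\]
Hence $u_\ell\to u$ and $\ou_\ell\to\ou$ in $L^2(\Om)$ for some $u$ and $\ou$. The sequence $(u_\ell)$ is bounded in $W^{1,1}(\Om)$, so $u\in BV(\Om)$.

By optimality of $u_\ell$ there is $\lambda_\ell\in\cL^0(\cT_\ell)^d$ with $|\lambda_\ell|\le1$ and $\lambda_\ell\cdot\nabla u_\ell=|\nabla u_\ell|$ such that
\begin{equation}\label{eq:res}
\begin{split}
R_\ell(y)&:=(\lambda_\ell,\nabla y)+\alpha(u_\ell-g,y)\\
&\phantom{:}=(\lambda_\ell-p_\ell,\nabla y)+\alpha(u_\ell-\ou_\ell,y)
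\end{split}
\end{equation}
vanishes for all $y\in X_\ell$. The choice $y=u_\ell$ shows that $E(u_\ell)=\frac\alpha2(\|g\|^2-\|u_\ell\|^2)$, and therefore
\begin{equation}\label{eq:norms}
\eta_\ell^2=\frac\alpha2\big(\|\ou_\ell\|^2-\|u_\ell\|^2\big).
\end{equation}
We pass to a subsequence along which $\lambda_\ell$ and $p_\ell$ converge weakly$^*$ in $L^\infty$ to $\lambda$ and $p$. Then $|\lambda|,|p|\le1$, $p\in H_\NN(\diver;\Om)$, and $\diver p=\alpha(\ou-g)$.

An inverse estimate gives
\[
\eta_\ell^2(T)\le ch_T^{d/2-1}\|u_\ell\|_{L^2(T)}+\frac\alpha2\|u_\ell-\ou_\ell\|_{L^2(T)}^2 .
\]
By strong convergence in $L^2(\Om)$ and Lemma~\ref{lem:mesh}, the marked indicators tend to zero uniformly. By (M1) so do all indicators. Hence
\begin{equation}\label{eq:plus}
u=\ou,\qquad p\cdot\nabla u=|\nabla u|\qquad\text{in }\Om^+ .
\end{equation}
Here $u$ is continuous and elementwise affine in $\Om^+$, with $\nabla u\in L^1(\Om^+;\R^d)$.

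\emph{Step 2: $\ou$ is the minimizer.} Optimality of $p_\ell$ gives in the limit
\begin{equation}\label{eq:vi}
-(\ou,\diver q)\le-(\ou,\diver p)\qquad\text{for all }q\in\textstyle\bigcup_\ell Y_\ell\text{ with }|q|\le1 .
\end{equation}
Let $\theta\in C_c^\infty(\Om;\R^d)$ with $|\theta|\le1$. For $z\in\cN^+$ define a field $b_z$ supported in $\omega_z$ by $b_z|_T=\varphi_z\,(p|_T(z)-\theta(z))$. It belongs to $Y_\ell$ for large $\ell$, and by~\eqref{eq:plus} we have $-(\ou,\diver b_z)=\int_{\omega_z}b_z\cdot\nabla u\dx$.

For a finite set $Z\subset\cN^+$ and large $\ell$, the field $\cI_\ell\theta+\sum_{z\in Z}b_z$ is admissible in~\eqref{eq:vi}, because each of its elementwise nodal values is a value of $\theta$ or of $p$. Moreover,
\[
\begin{split}
(\ou,\diver(\theta-\cI_\ell\theta))&=(\ou-u,\diver(\theta-\cI_\ell\theta))-\int_\Om(\theta-\cI_\ell\theta)\cdot{\rm d}\DD u\\
&\to-\int_{\Om^+}(\theta-\cI_+\theta)\cdot\nabla u\dx ,
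\end{split}
\]
since $\ou-u$ vanishes in $\Om^+$ and the mesh size tends to zero in $\Om^0$. We let $\ell\to\infty$ and then let $Z$ exhaust $\cN^+$. As $\sum_zb_z=p-\cI_+\theta$ in $\Om^+$ and $\sum_z|b_z|\le2$, we obtain
\[
-(\ou,\diver p)\ge-(\ou,\diver\theta)+\int_{\Om^+}(p-\theta)\cdot\nabla u\dx\ge-(\ou,\diver\theta).
\]
The last step uses~\eqref{eq:plus}. The supremum over $\theta$ gives $\ou\in BV(\Om)$ and $|\DD\ou|(\Om)\le[p,\DD\ou](\Om)$. Consequently
\begin{equation}\label{eq:calib}
[p,\DD\ou]=|\DD\ou| .
\end{equation}
It follows that $E(\ou)=D(p)$, so $\ou$ minimizes $E$.

\emph{Step 3: equilibration of $\lambda$.} Let $z\in\cN^+$. By~\eqref{eq:res} and~\eqref{eq:plus}, the functional $y\mapsto(\lambda-p,\nabla(\varphi_zy))$ on $W^{1,1}(\omega_z)$ vanishes on constants. By Poincar\'e's inequality it is bounded by $c\|\nabla y\|_{L^1(\omega_z)}$. The Hahn-Banach theorem gives a field $r_z$ supported in $\omega_z$ with $|r_z|\le c$ and
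\[
(\lambda-p,\nabla(\varphi_zy))=\int_{\omega_z}r_z\cdot\nabla y\dx .
\]
The field $r=\sum_zr_z$ is bounded and vanishes in $\Om^0$.

Let $\theta\in C^\infty(\overline\Om)$, and let either $v_\ell=v=1$, or $v_\ell=u_\ell$ and $v=u$. We claim that
\begin{equation}\label{eq:reslim}
R_\ell(\theta v_\ell)\to\int_{\Om^+}r\cdot\nabla(\theta v)\dx .
\end{equation}
We have $R_\ell(\theta v_\ell)=R_\ell(y_\ell)$ with $y_\ell=\theta v_\ell-\cI_\ell(\theta v_\ell)$. Since $v_\ell$ is affine on $T\in\cT_\ell$, interpolation and inverse estimates give
\[
\|\nabla y_\ell\|_{L^1(T)}\le ch_T\|v_\ell\|_{W^{1,1}(T)},\qquad\|y_\ell\|_{L^2(T)}\le ch_T\|v_\ell\|_{L^2(T)} .
\]
Thus the elements with $h_T<\delta$ contribute at most $c\delta$ to the second expression in~\eqref{eq:res}. For large $\ell$ the other elements form a fixed finite subset of $\cT^+$. With~\eqref{eq:plus} we find that $R_\ell(\theta v_\ell)$ converges to
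\[
\sum_{T\in\cT^+}\ \sum_{z\in\cN^+\cap T}\int_T(\lambda-p)\cdot\nabla\Big(\varphi_z\big(\theta v-(\theta v)(z)\big)\Big)\dx .
\]
Each term is bounded by $c\|v\|_{W^{1,1}(T)}$. We may therefore sum over $T$ first, which proves~\eqref{eq:reslim}.

Set $q=\lambda-r$. The case $v=1$ of~\eqref{eq:reslim} shows that
\[
q\in H_\NN(\diver;\Om),\qquad\diver q=\alpha(u-g),
\]
and we have $|q|\le1$ almost everywhere in $\Om^0$. In the case $v=u$ we take $0\le\theta\in C_c^\infty(\Om)$ and use
\[
R_\ell(\theta u_\ell)=\int_\Om\theta|\nabla u_\ell|\dx+(u_\ell\lambda_\ell,\nabla\theta)+\alpha(u_\ell-g,\theta u_\ell).
\]
Lower semicontinuity and~\eqref{eq:reslim} yield
\[
\int_\Om\theta\,{\rm d}|\DD u|\le\langle[q,\DD u],\theta\rangle+\int_{\Om^+}\theta\,r\cdot\nabla u\dx .
\]
Restricting this inequality of measures to $\Om^0$ gives
\begin{equation}\label{eq:calib2}
[q,\DD u]\ge|\DD u|\qquad\text{on }\Om^0 .
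\end{equation}

\emph{Step 4: $u=\ou$.} The function $e=\ou-u$ belongs to $BV(\Om)\cap L^2(\Om)$, vanishes in the open set $\Om^+$, and satisfies $\alpha e=\diver(p-q)$. Choose $t_k\searrow0$ such that the sets $F_k=\{|e|>t_k\}$ have finite perimeter, and let $S=\bigcup_kF_k^\sharp\subset\Om^0$. For $|t|>t_k$ the reduced boundary of $\{e>t\}$ lies in $F_k^\sharp$. By the coarea formula, $|\DD e|$ is concentrated on $S$.

Since $|q|\le1$ almost everywhere in $F_k$, Lemma~\ref{lem:pair} gives $[q,\DD\ou]\le|\DD\ou|$ on $S$. Also $[p,\DD u]\le|\DD u|$ in $\Om$. With~\eqref{eq:calib} and~\eqref{eq:calib2} we conclude that
\[
\begin{split}
-\alpha\|e\|^2&=[p-q,\DD e](S)\\
&=\big([p,\DD\ou]-[q,\DD\ou]\big)(S)+\big([q,\DD u]-[p,\DD u]\big)(S)\ge0 .
\end{split}
\]
Hence $u=\ou$, and~\eqref{eq:norms} gives $\eta_\ell\to0$.
\end{proof}

\section{$L^1$-TV denoising and inpainting}\label{sec:tv}

The proof of Theorem~\ref{thm:rof} uses that the fidelity term is strictly convex at every point of $\Om$. Two common variants of the ROF model lack this property. Let
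\[
\Om=(-1,1)\times(-3,3),\qquad Q=\{x\in\Om:|x_1|<1/4\},
\]
and let $g=\operatorname{sign}(x_2)$ in $\Om\setminus Q$ and $g=0$ in $Q$. This is an edge interrupted by a vertical stripe. We consider the $L^1$-TV model~\cite{CE05} and the inpainting model,
\[
E_1(v)=|\DD v|(\Om)+\alpha\|v-g\|_{L^1(\Om)},\qquad
E_2(v)=|\DD v|(\Om)+\frac\alpha2\|v-g\|_{L^2(\Om\setminus Q)}^2 .
\]
The discrete spaces are those of Section~\ref{sec:rof}, and the indicators are given by~\eqref{eq:gap} with $\phi=|\cdot|$. The initial triangulation is the Kuhn triangulation with
\begin{equation}\label{eq:h}
h=2^{-j},\quad j\in\mathbb N,\qquad(c_{\rm loc}+1)h<1/4 .
\end{equation}
It resolves $g$ and $Q$ exactly.

\begin{theorem}[Stagnation for the total variation]\label{thm:tv}
Let $i\in\{1,2\}$ and assume {\rm(M2)}. There is $\alpha_*>0$ with the following properties.

{\rm(i)} For every $h$ as in~\eqref{eq:h} there is $\alpha_h>\alpha_*$ such that, for $\alpha_*<\alpha<\alpha_h$, the algorithm yields $u_\ell=0$ for all $\ell$, although $0$ does not minimize $E_i$.

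{\rm(ii)} If $i=1$ and $\alpha=\alpha_*$, then $\lim_\ell\eta_\ell>0$ for every $h$ as in~\eqref{eq:h}.
\end{theorem}

\begin{proof}
\emph{Step 1: two thresholds.} Let $L_1(v)=(g,v)-\|v\|_{L^1(Q)}$ and $L_2(v)=(g,v)$. The directional derivative of $E_i$ at $0$ is $|\DD v|(\Om)-\alpha L_i(v)$, and by convexity
\begin{equation}\label{eq:dir}
E_i(v)-E_i(0)\ge|\DD v|(\Om)-\alpha L_i(v).
\end{equation}
Define
\[
m=\sup\{L_i(v):v\in BV(\Om),\ |\DD v|(\Om)\le1\}.
\]
Let $m_h$ be the same supremum over the functions that are continuous and elementwise affine with respect to $\cT_0$ in the column $Q_h=\{x\in\Om:0<x_1<h\}$. Testing with a multiple of $x_2$ shows $m_h>0$. Both suprema are attained by compactness in $L^1(\Om)$. Here we use that $g$ has mean zero, so that $L_2$ is invariant under the addition of constants and $L_1$ controls the mean of a maximizing sequence. We set $\alpha_*=1/m$ and $\alpha_h=1/m_h$.

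Testing with $\frac12\chi_{\{x_2>0\}}$ gives $m\ge3/2$ for $i=1$ and $m\ge9/4$ for $i=2$. If $v$ equals a constant $\beta$ in $Q_h$, then integration along horizontal lines gives
\[
L_i(v)\le(g,v-\beta)\le\|v-\beta\|_{L^1(\Om)}\le|\DD v|(\Om).
\]
Hence no maximizer for $m$ is constant in $Q_h$.

\emph{Step 2: $m_h<m$.} Suppose that a maximizer $v$ for $m$ is continuous and elementwise affine in $Q_h$. By Step~1 there is a disk in $Q_h$ on which $\nabla v$ is a nonzero constant and $v$ has no zero.

Let $i=1$. The function $v$ minimizes $m|\DD v|(\Om)-L_1(v)$. The first variation in the direction of a smooth function $\theta$ supported in the disk is $\pm\int_\Om\theta\dx$. It does not vanish for all $\theta$, which is a contradiction.

Let $i=2$. Let $k$ be the Lipschitz function on $[-1,1]$ with $k(\pm1)=0$, $k'=-1$ for $|x_1|<1/4$, and $k'=1/3$ otherwise. With $t=|x_2|/3$ define
\[
q(x)=\Big(-\tfrac29\,x_2\,k(x_1),\ (1-t)\big(1-k'(x_1)\,t\big)\Big).
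\]
Then $q\in H_\NN(\diver;\Om)$ and $\diver q=-\frac49g$. Since $|k|\le1/4$, we have
\[
|q|^2\le(1-t^2)^2+\frac{t^2}{36}\le1-\frac{35}{36}t^2 .
\]
Therefore $\frac94\le L_2(v)=\frac94[q,\DD v](\Om)\le\frac94|\DD v|(\Om)\le\frac94$. Equality forces $\DD v=0$ away from the line $x_2=0$, which is again a contradiction.

\emph{Step 3: proof of} (i). Let $\alpha<\alpha_h$, and suppose that $\cT_\ell$ coincides with $\cT_0$ in $Q_h$. By~\eqref{eq:dir},
\[
E_i(v)-E_i(0)\ge(1-\alpha m_h)|\DD v|(\Om)\qquad\text{for all }v\in X_\ell .
\]
Nonzero constants have larger energy than $0$, so $u_\ell=0$. In $Q$ the functions $\phi^*$ and $\psi^*(x,\cdot)$ take only the values $0$ and $\infty$, and $\phi(0)=\psi(x,0)=0$. Thus all indicators in $Q$ vanish. By (M2), (L), and~\eqref{eq:h}, no element in $Q_h$ is bisected. Induction gives $u_\ell=0$ for all $\ell$. If $\alpha>\alpha_*$, then $E_i$ has a negative directional derivative at $0$.

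\emph{Step 4: proof of} (ii). Step~3 applies to $\alpha=\alpha_*$, so $Q_h$ is never refined and $u_\ell=0$. We have $|\diver p_\ell|\le\alpha$ and
\[
\eta_\ell^2=\int_{\Om\setminus Q}\alpha+g\diver p_\ell\dx .
\]
Suppose that $\eta_\ell\to0$. A weak$^*$ accumulation point $p\in H_\NN(\diver;\Om)$ of $(p_\ell)$ is elementwise affine in $Q_h$. It satisfies $|p|\le1$, $|\diver p|\le\alpha$, and $\diver p=-\alpha g$ in $\Om\setminus Q$. For a maximizer $v$ for $m$ we obtain
\[
1=\alpha L_1(v)\le-(v,\diver p)=[p,\DD v](\Om)\le|\DD v|(\Om)\le1 .
\]
Hence
\begin{equation}\label{eq:eq}
[p,\DD v]=|\DD v|\quad\text{in }\Om,\qquad v\diver p=\alpha|v|\quad\text{in }Q .
\end{equation}

Consider an element in $Q_h$. Either $|p|<1$ in its interior, and then $\DD v=0$ there. Or $|p|$ attains the value $1$ in its interior. Then $p$ is constant on the element, and~\eqref{eq:eq} gives $v=0$. So $v$ is elementwise constant in $Q_h$.

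By Step~1, $v$ jumps across an inner side of $Q_h$, with values $v^+>v^-$. Let $n$ be the unit normal that points to the element with value $v^+$. By~\eqref{eq:eq} we have $p\cdot n=1$ on this side, so both traces of $p$ equal $n$. On the two elements this gives $\diver p=\partial_n(p\cdot n)$. As $p\cdot n\le1$, the divergence is nonpositive on the element with value $v^+$ and nonnegative on the other one. Now~\eqref{eq:eq} yields $v^+\le0\le v^-$, a contradiction.
\end{proof}

\section{Conclusion}

A reliable gap estimator does not always lead to a convergent adaptive method. For scalar problems with growth $\sigma\in(1,\infty)$ and data as in Assumption~\ref{ass:data}, convergence for all data is equivalent to the condition that no flat piece of the integrand touches a kink. In this class, strict convexity of the lower-order term or the comparison of the primal solution with the multiplier of the dual problem removes the obstruction. The ROF indicator already contains this comparison, and the method of~\cite{BarMil19} converges when the datum is integrated exactly. For $L^1$-TV denoising and inpainting it can stagnate.

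Our counterexamples use exact discrete solutions and nonlinear lower-order terms. We have not decided whether~\eqref{eq:kink} is necessary when only linear loads are admitted. Gradient constraints, the augmented indicators for problems with linear growth, and schemes with reconstructed dual fields are not covered either.

\end{document}
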